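# Bounding Causal Effects When Leakage Is Measured in Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky instrument may affect the outcome directly, within a budget. Watson et al. (2024) place the budget on regression coefficients. As a generalization, they suggest placing it on the information $I(Z;Y\mid X,U)$ shared by instruments and outcome, given treatment and confounder. We ask how much bias a leak of $\tau$ nats can hide. On its own, this budget bounds nothing: in the linear model, the identified set is empty or the whole space. It becomes informative once we also cap the *collider information* $I(Z;U\mid X)$. For Gaussian data we obtain the identified set in closed form, for any number of instruments and treatments, and for confounders of arbitrary dimension and distribution. We then show that this answer does not carry over to genotypes. With many discrete instruments and generic coefficients, the identified sets converge to a second explicit set. It can be strictly larger, even though treatment, outcome and instrument scores become jointly Gaussian. Gaussian data identify this same larger set, up to its boundary, when the first stage is unrestricted.

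## 1 Introduction

Instrumental variables (IVs) identify causal effects despite hidden confounding, provided that they act on the outcome only through the treatment. In Mendelian randomization, where the instruments are genetic variants with many biological functions, this is seldom credible. Watson et al. (2024) therefore allow direct effects of bounded $L_p$ norm and derive sharp bounds on the average treatment effect (ATE) in linear models.

A norm on coefficients depends on units and on the parametrization. The same authors suggest a replacement that does not, which they call *generalized $\tau$-exclusion*: $I(Z;Y\mid X,U)\le\tau$. They do not derive its consequences. The first thing to ask is what it implies in their own model. How far can a leak of $\tau$ nats move the ATE?

The difficulty is that the condition involves the confounder. Once $X$ is fixed, $U$ carries information about $Z$, and whatever part of a direct effect can be predicted from $(X,U)$ no longer counts as leakage. We must therefore optimize over all confounders, and covariance algebra does not suffice.

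We give four results.

1. A leakage budget alone either refutes the model or admits every ATE (Thm. 1).
2. With a second budget on $I(Z;U\mid X)$, Gaussian data identify an explicit convex set. No confounder does more damage than a bivariate Gaussian one (Thm. 2).
3. If the first stage may be nonlinear, the answer is a larger explicit set (Thm. 3).
4. With many discrete instruments, the identified sets converge to the larger set, although every structural equation is linear (Thm. 4). A Gaussian approximation can thus give invalid bounds.

Sect. 2 sets out the model, Sect. 3 states the results, and Sect. 4 works an example. Sects. 5–7 cover earlier work, limitations and conclusions.

## 2 Problem Setup

**Notation.** Logarithms are natural. We write $|b|$ for the Euclidean norm and $|b\wedge c|^2:=|b|^2|c|^2-(b\cdot c)^2$. Latent variables take values in arbitrary standard Borel spaces.

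**The Information Leakage Setting.** We observe the law $P$ of instruments $Z\in\mathbb R^d$, treatments $X\in\mathbb R^k$ and an outcome $Y\in\mathbb R$. These have mean zero and a positive definite covariance matrix. The structural equations are

$$X=B^\top Z+\epsilon_x, \tag{1}$$
$$Y=\theta\cdot X+\gamma\cdot Z+\epsilon_y, \tag{2}$$

where $\theta$ is the ATE. For a latent confounder $U$, consider these assumptions.

- (A1) *Relevance:* $B$ has rank $k$.
- (A2) *Independence:* $Z\perp(U,\epsilon_x,\epsilon_y)$ and $\epsilon_x\perp\epsilon_y\mid U$.
- (A3) *Leakage budget:* $I(Z;Y\mid X,U)\le\tau$.
- (A4) *Collider budget:* $I(Z;U\mid X)\le\kappa$.

For $k=1$, (A1)–(A3) are the assumptions of Watson et al., with independence taken literally rather than as zero covariance. Assumption (A4) limits the dependence that conditioning on treatment creates between instruments and confounder. It follows from $I(U;X\mid Z)\le\kappa$ by the chain rule.

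To calibrate $\kappa$, suppose $k=1$ and all variables are jointly Gaussian. If $Z$ explains a share $R_Z^2$ of the variance of $X$, and $U$ explains a share $R_U^2$ of the rest, then $e^{2I(Z;U\mid X)}=1+R_Z^2R_U^2/(1-R_U^2)$.

We also use a weaker form of (A2).

- (A2′) *Unrestricted first stage:* $Z\perp U$ and $\epsilon_y\perp(Z,X)\mid U$.

Here $X$ may depend on $(Z,U)$ in any way, and Eq. 1 is only a least squares projection.

Let $\alpha$ be the coefficients of the regression of $Y$ on $Z$. Under either assumption, a candidate $\theta$ determines $\gamma=\alpha-B\theta$ and hence $\epsilon_y$. The *identified set* $\Theta(\tau,\kappa)$ contains those $\theta$ for which $P$ can be extended by some $U$ satisfying (A2)–(A4). Using (A2′) instead defines $\Theta'(\tau,\kappa)\supseteq\Theta(\tau,\kappa)$. We assume (A1) throughout.

**Observable Quantities.** Put $S:=B^\top Z$ and form two least squares decompositions:

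$$\alpha\cdot Z=\theta^{\rm IV}\cdot S+W,\qquad Y-\alpha\cdot Z=\theta^{\rm BD}\cdot\epsilon_x+N.$$

Then $\theta^{\rm IV}$ is the two-stage least squares (2SLS) estimand, and $\theta^{\rm BD}$ is the backdoor estimand adjusting for $Z$. Let $w:=\operatorname{Var}W$ and $\sigma^2:=\operatorname{Var}N>0$. The overidentifying restrictions hold exactly when $w=0$.

Let $G$ be the residual covariance of $S$ after linear regression on $X$, and define

$$\xi:=G^{-1/2}S,\qquad b:=G^{1/2}(\theta^{\rm IV}-\theta),\qquad c:=G^{1/2}(\theta^{\rm BD}-\theta).$$

Thus $b$ and $c$ are the scaled biases of the two estimands. The direct effect $T:=\gamma\cdot Z$ and the outcome residual are

$$T=b\cdot\xi+W,\qquad \epsilon_y=(\theta^{\rm BD}-\theta)\cdot X-c\cdot\xi+N. \tag{3}$$

We will sometimes count $W$ as an extra coordinate:

$$\xi^+:=(\xi,W/\sqrt w),\qquad b^+:=(b,\sqrt w),\qquad c^+:=(c,0).$$

The extra coordinate is omitted if $w=0$. Then $T=b^+\cdot\xi^+$. Both $\xi$ and $\xi^+$ have identity residual covariance after regression on $X$. Finally, set

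$$I_0:=\tfrac12\log\frac{\det\operatorname{Cov}X}{\det\operatorname{Cov}\epsilon_x}=\tfrac12\log\det\operatorname{Cov}\xi=\tfrac12\log\det\operatorname{Cov}\xi^+.$$

For Gaussian data, $I_0=I(Z;X)$.

## 3 Theory

We first drop (A4), and then solve the full problem in three settings. Proofs are in Appx. A.

### 3.1 Leakage Alone

**Theorem 1** (*All or nothing*). Let $P$ arise from Eqs. 1–2 under (A2). For every $\theta\in\mathbb R^k$, the least value of $I(Z;Y\mid X,U)$ over confounders satisfying (A2) is

$$\check\tau:=I(Z;Y\mid X,S).$$

Hence $\Theta(\tau,\infty)$ is empty for $\tau<\check\tau$ and equals $\mathbb R^k$ for $\tau\ge\check\tau$.

For Gaussian data, $\check\tau=\frac12\log(1+w/\sigma^2)$. With one treatment and whitened instruments, $\sqrt w$ is the minimum $L_2$ leakage of Watson et al. So their falsification threshold has a counterpart in nats, but their bounds do not. If $S$ determines $Z$, then $\check\tau=0$ and the budget cannot even be falsified. This is the generic situation for discrete instruments.

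### 3.2 Gaussian Instruments

From now on let $0<\tau,\kappa<\infty$, and write $t:=e^{2\tau}-1$ and $q:=e^{2\kappa}$. With the convention $0/0=0$, define

$$\phi(b,c,m):=\frac1q\Big(|b|^2+\frac{|b\wedge c|^2}{m}\Big),\qquad \Phi(b,c):=\min_{m\ge|c|^2/(q-1)}\big\{\phi(b,c,m)+tm\big\}.$$

The identified sets will be sublevel sets of

$$F(\theta):=w+\Phi(b,c),\qquad F^+(\theta):=\Phi(b^+,c^+).$$

**Lemma 1** (*Shape of the objective*). The minimum defining $\Phi$ is attained at

$$m^*=\max\Big\{\frac{|c|^2}{q-1},\ \frac{|b\wedge c|}{\sqrt{qt}}\Big\},$$

and $\Phi$ is continuous in $(b,c,\tau,\kappa)$. The functions $F$ and $F^+$ are convex with compact sublevel sets, and $F^+\le F$.

The next lemma handles arbitrary confounders. It concerns generic variables, named for the roles they will play. Write $\|A\|_V^2:=\mathbb E\operatorname{Var}(A\mid V)$.

**Lemma 2** (*Lower bound on leakage*). Let $\xi$ be a nondegenerate Gaussian vector and $\varepsilon$ a square-integrable scalar, with $\xi\perp\varepsilon\mid V$. Let $W\sim\mathcal N(0,w)$ be independent of $(\xi,\varepsilon,V)$, and put $T=b\cdot\xi+W$. Suppose that

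1. $I(\xi;V)\le\frac12\log\det\operatorname{Cov}\xi+\kappa$;
2. $\|a\cdot\xi+s\varepsilon\|_V^2\le|a-sc|^2+s^2\sigma^2$ for all vectors $a$ and scalars $s$;
3. $I(T;T+\varepsilon\mid V)\le\tau$.

Then $w+\Phi(b,c)\le t\sigma^2$.

Two noisy measurements of the instruments attain this bound.

**Lemma 3** (*Extremal measurements*). Let $P$ be Gaussian and $F(\theta)\le t\sigma^2$. Then $m:=m^*\le\sigma^2$. Take centered Gaussians $N_1,N_2,N_3$ with variances $m$, $\sigma^2-m$ and $1$, independent of each other and of $(Z,X)$, such that $N=N_1+N_2$. For some $\mu\ge0$, the variables

$$O_1:=N_1-c\cdot\xi,\qquad O_2:=\sqrt\mu\,b\cdot\xi+N_3$$

satisfy

$$I(Z;O_1,O_2\mid X)\le\kappa,\qquad \operatorname{Var}(T\mid X,O_1,O_2)\le t(\sigma^2-m).$$

The same holds with $(F^+,\xi^+,b^+,c^+)$ in place of $(F,\xi,b,c)$.

The first measurement corresponds to the confounding needed to explain the backdoor bias. The second spends the remaining collider budget on making the direct effect predictable.

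**Theorem 2** (*ATE bounds*). If $P$ is Gaussian, then

$$\Theta(\tau,\kappa)=\{\theta:F(\theta)\le t\sigma^2\}.$$

Every point of this set is attained by a confounder of dimension at most two that is jointly Gaussian with the data.

**Corollary 2.1.** For $k=1$, define

$$\lambda:=\frac{e^{2\kappa}-1}{e^{2(\tau+\kappa)}-1},\qquad \Lambda:=\frac{w/\sigma^2}{e^{2\tau}-1}+\frac{G(\theta^{\rm IV}-\theta^{\rm BD})^2/\sigma^2}{e^{2(\tau+\kappa)}-1}.$$

The budgets are refuted if $\Lambda>1$. Otherwise the sharp bounds are

$$\lambda\theta^{\rm IV}+(1-\lambda)\theta^{\rm BD}\ \pm\ e^{\kappa}\sigma\sqrt{\lambda t(1-\Lambda)/G}.$$

The midpoint lies between the 2SLS and backdoor estimands, with weights that depend only on the budgets. The two terms of $\Lambda$ measure the departures tested by Sargan (1958) and Hausman (1978). Only leakage can account for the first, while either budget can account for the second.

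For $\tau>\check\tau$, the width grows like $e^\kappa$, so each further bit of collider information eventually doubles it. The failure in Thm. 1 is therefore approached by ordinary Gaussian confounders.

### 3.3 Unrestricted First Stage

In Thm. 2, the treatment sees $Z$ only through $S$, which is independent of $W$. No confounder can then make $W$ predictable. A nonlinear first stage removes this protection. Let

$$\Theta^+:=\{\theta:F^+(\theta)\le t\sigma^2\}.$$

**Theorem 3** (*Bounds for any first stage*). If $P$ is Gaussian, then

$$\{\theta:F^+(\theta)<t\sigma^2\}\subseteq\Theta'(\tau,\kappa)\subseteq\Theta^+.$$

If only $Z$ is Gaussian and $I(Z;X)<\infty$, the second inclusion holds with $\Theta^+$ computed at collider budget $\kappa+I(Z;X)-I_0$.

The last statement covers binary treatments and non-Gaussian residuals.

**Corollary 3.1.** For $k=1$,

$$F^+(\theta)=F(\theta)-\Big(\sqrt{w(q-1)/q}-|c|\sqrt{t/(q-1)}\Big)_+^2 .$$

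At $\theta=\theta^{\rm BD}$, for example, the cost of the overidentification residual falls from $w$ to $e^{-2\kappa}w$.

### 3.4 Discrete Instruments

We now return to the linear first stage. Consider laws $P_n$ arising from Eqs. 1–2 under (A2), with $d_n$ instruments, such that:

- (D1) $Z$ takes values in a translate of $\mathbb Z^{d_n}$, and the entries of the first column of $B$ are linearly independent over $\mathbb Q$.
- (D2) $(\epsilon_x,\,Y-\alpha\cdot Z)$ has a fixed nondegenerate Gaussian law.
- (D3) $(S,\,\alpha\cdot Z)$ converges, in law and in second moments, to a nondegenerate Gaussian vector.

Centered genotypes lie on such a lattice, and Lebesgue-almost every coefficient vector is rationally independent. Condition (D3) is the central limit theorem for polygenic scores.

The limit is a Gaussian model with instruments $(S,\alpha\cdot Z)$. One would expect the identified sets $\Theta_n(\tau,\kappa)$ of $P_n$ to approach the set that Thm. 2 assigns to this model. In general they do not.

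**Theorem 4** (*Polygenic limit*). Assume (D1)–(D3), and compute $F^+$ and $\Theta^+$ from the limiting Gaussian model.

- If $\min F^+<t\sigma^2$, then $\Theta_n(\tau,\kappa)\to\Theta^+$ in Hausdorff distance.
- If $\min F^+>t\sigma^2$, then $\Theta_n(\tau,\kappa)$ is empty for all large $n$.

The cause is arithmetic. By Kronecker's theorem, a suitable multiple of the treatment score agrees approximately, modulo a large number, with any other linear score of the genotypes. A confounder that is periodic in $\epsilon_x$ can therefore reveal the pleiotropic score $T$ itself. Convergence in law does not detect this channel.

## 4 Example

Take $k=1$, $G=\sigma^2=1$, $\theta^{\rm IV}=1$, $\theta^{\rm BD}=1.5$ and $t=1/4$, so that $\tau\approx0.11$ nats. The table evaluates Corollaries 2.1 and 3.1 to two decimals.

| $w$ | $\kappa$ | Gaussian instruments | Polygenic limit |
|---|---|---|---|
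| 0.16 | $\log 2$ | $[0.65,\ 1.60]$ | $[0.63,\ 1.78]$ |
| 0.16 | $\log 4$ | $[0.06,\ 2.15]$ | $[-0.12,\ 2.50]$ |
| 0.36 | $\log 2$ | empty | $[0.97,\ 1.66]$ |
| 0.36 | $\log 4$ | empty | $[0.23,\ 2.31]$ |

In the second row, an analyst who treats the genotypes as Gaussian reports a positive effect, although a null effect satisfies every assumption. In the last two rows, that analyst rejects budgets that are compatible with the data.

## 5 Related Work

Bounds from restrictions on direct-effect coefficients appear in Conley et al. (2012), Masten and Poirier (2021), Watson et al. (2024) and Penn et al. (2025). Those restrictions do not depend on the choice of $U$. The curve $\Lambda=1$ is a falsification frontier in the sense of Masten and Poirier.

The closest work is by Freidling and Zhao (2023). They bound the partial correlation of instrument and outcome given treatment and confounder, and optimize by grid search. They observe that finite bounds typically require a further constraint on the confounder, which anticipates Thm. 1. When $Z$, $X$, $Y$ and $U$ are jointly Gaussian scalars, their Eq. 8 links the partial correlations corresponding to (A3) and (A4), so that special case lies within their algebra. Our results solve the problem over all confounders and for several instruments and treatments. The gap in Thms. 3–4 requires more instruments than treatments. Cinelli and Hazlett (2025) give another IV sensitivity analysis based on partial $R^2$.

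Other information constraints have been studied. Jiang and Kocaoglu (2024) bound the entropy of the confounder, and Miklin et al. (2022) quantify its marginal dependence on the instrument. The restriction of Breunig (2026) amounts to zero collider information between covariates and latent heterogeneity.

The idea behind Thm. 1, that direct effects are invisible when $(X,U)$ determines $Z$, goes back to Pearl (1995) and Gunsilius (2021). Lemma 2 uses entropy power in the manner of Bergmans (1974) and Oohama (1997). The modular constructions are borrowed from lattice coding with side information (Zamir et al., 2002).

## 6 Discussion

Our sharp sets assume Gaussian residuals in the observed regressions. We have no formula for a fixed number of discrete instruments and no rate in Thm. 4. We do not treat sampling error.

The confounders in Thm. 4 may oscillate very rapidly. An analyst may reasonably exclude them, but this is a further assumption, which the two budgets do not supply.

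Additivity of the outcome equation cannot simply be dropped. Suppose $P$ is Gaussian, the first stage is unrestricted, and we require only $Y=\theta\cdot X+g(Z,U)$. Li and El Gamal (2018, Thm. 1 and its proof) construct $U\perp Z$ containing an i.i.d. sequence $(X_i,Y_i)\sim P_{XY}$. They also construct an index $K=K(Z,U)$ with $(Z,X_K,Y_K)\sim P$ and

$$H(K)\le j+\log_2(j+1)+4\ \text{ bits},$$

where $j$ is $I(Z;X,Y)$ in bits. The $X_i$ are almost surely distinct, so $(X,U)$ determines $Y$ and the leakage is zero. Also $I(Z;U\mid X)\le I(Z;X\mid U)\le H(K)$. Taking $g=Y_K-\theta\cdot X_K$ fits every $\theta$ with $\tau=0$ and a single finite $\kappa$.

## 7 Conclusion

A leakage budget in nats does not bound a causal effect by itself. Together with a budget on collider information, it gives explicit sharp bounds over all confounders. With overidentified models, these bounds depend on more than the covariance matrix and can change under a central limit approximation. For polygenic instruments with generic coefficients, the correct limiting set is $\Theta^+$. It remains open which smoothness conditions on the confounder restore the smaller Gaussian set.

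## A Proofs

### A.1 Preliminaries

Let $h$ denote differential entropy. For scalar $A$, let $\operatorname{EP}(A\mid V):=e^{2h(A\mid V)}/(2\pi e)$. We use four standard facts. The first two concern square-integrable variables.

- **Maximum entropy.** $h(A\mid V)\le\frac12\log\det\big(2\pi e\,\mathbb E\operatorname{Cov}(A\mid V)\big)$.
- **Entropy power inequality.** For scalars with $A_1\perp A_2\mid V$, we have $\operatorname{EP}(A_1+A_2\mid V)\ge\operatorname{EP}(A_1\mid V)+\operatorname{EP}(A_2\mid V)$.
- **Semicontinuity.** Mutual information is lower semicontinuous under convergence in law (Posner, 1975).
- **Kronecker's theorem.** If the entries of $\beta\in\mathbb R^d$ are linearly independent over $\mathbb Q$, then $\{\omega\beta:\omega\in\mathbb R\}$ is dense in $(\mathbb R/L\mathbb Z)^d$ for every $L>0$ (Hardy and Wright, 2008, Ch. 23).

The first two follow from their unconditional versions (Cover and Thomas, 2006) by Jensen's inequality, since $\log\det$ is concave and $\log(e^x+e^y)$ is convex.

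Now take any model satisfying (A2′), and put $V=(X,U)$. Then $Z\perp\epsilon_y\mid V$, and

$$I(Z;Y\mid V)=I(T;T+\epsilon_y\mid V),\qquad I(Z;V)=I(Z;X)+I(Z;U\mid X). \tag{4}$$

By Eq. 3, $a\cdot\xi+s\epsilon_y$ equals $(a-sc)\cdot\xi+sN$ plus a linear function of $X$. Conditioning on $V$ predicts at least as well as linear regression on $X$, and $N$ is uncorrelated with $(Z,X)$. Hence

$$\|a\cdot\xi+s\epsilon_y\|_V^2\le|a-sc|^2+s^2\sigma^2, \tag{5}$$

and likewise for $(\xi^+,c^+)$.

All our constructions take $U=(U_1,U_2)$ with

$$U_1:=(\theta^{\rm BD}-\theta)\cdot\epsilon_x+N_1=(\theta^{\rm BD}-\theta)\cdot X+O_1, \tag{6}$$

and keep $N_2$ independent of $(Z,X,U)$. Since $\epsilon_y=U_1+N_2$, this ensures $\epsilon_y\perp(Z,X)\mid U$. When $m<\sigma^2$, maximum entropy gives

$$I(Z;Y\mid V)=h(T+N_2\mid V)-h(N_2)\le\tfrac12\log\Big(1+\frac{\|T\|_V^2}{\sigma^2-m}\Big). \tag{7}$$

Finally, $[x]_L$ denotes the representative of $x$ modulo $L$ in $[-L/2,L/2)$. It satisfies

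$$|[x]_L-x|\le2|x|\,\mathbf 1\{|x|\ge L/2\}. \tag{8}$$

### A.2 Proof of Thm. 1

The pairs $(X,S)$ and $(\epsilon_x,S)$ determine each other. Since $Z\perp(U,\epsilon_x)$ and $S$ is a function of $Z$, we have $I(Z;U\mid X,S)=0$. The chain rule then gives

$$I(Z;Y\mid X,U)\ge I(Z;Y\mid X,S,U)=I(Z;Y,U\mid X,S)\ge I(Z;Y\mid X,S).$$

Conversely, fix any $\theta$. Then $\epsilon_y=(Y-\alpha\cdot Z)-\theta\cdot\epsilon_x$, so $(\epsilon_x,\epsilon_y)$ is independent of $Z$. Thus $U=\epsilon_x$ satisfies (A2). For this choice $(X,U)$ is equivalent to $(X,S)$, so equality holds. ∎

### A.3 Proof of Lemma 1

The objective is convex in $m$, with unconstrained minimizer $|b\wedge c|/\sqrt{qt}$. This gives $m^*$. Continuity is clear where $m^*>0$. Where $m^*=0$ we have $c=0$, and continuity follows from the general bound $|b\wedge c|^2/m^*\le\sqrt{qt}\,|b\wedge c|$.

The difference $\Delta=b-c$ does not depend on $\theta$, and $|b\wedge c|^2=c^\top(|\Delta|^2I-\Delta\Delta^\top)c$. A positive semidefinite quadratic form divided by $m$ is jointly convex in $(c,m)$. The constraint on $m$ is also convex, so minimizing over $m$ leaves a convex function of $\theta$. Sublevel sets are compact because $\Phi\ge|b|^2/q$. The same argument applies to $F^+$.

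Finally, every admissible $m$ satisfies

$$\phi(b^+,c^+,m)=\phi(b,c,m)+\frac wq\Big(1+\frac{|c|^2}m\Big)\le\phi(b,c,m)+w.\qquad∎$$

### A.4 Proof of Lemma 2

Let $r=\dim\xi$, $D=\mathbb E\operatorname{Cov}(\xi\mid V)$ and $m=\sigma^2-\|\varepsilon\|_V^2$.

*Step 1: the conditional covariance.* Condition 1 says that

$$h(\xi\mid V)\ge\tfrac r2\log(2\pi e)-\kappa. \tag{9}$$

Maximum entropy gives $\det D\ge1/q$, so $D$ is positive definite. By conditional independence, condition 2 becomes

$$a^\top Da\le|a-sc|^2+s^2m.$$

Taking $(a,s)=(c,1)$ shows that $m\ge0$, with strict inequality unless $c=0$. Minimizing over $s$ gives

$$D\preceq\bar D:=I-\frac{cc^\top}{|c|^2+m},$$

where $\bar D=I$ if $c=0$. Hence $1/q\le\det\bar D=(1+|c|^2/m)^{-1}$. It follows that $m\ge|c|^2/(q-1)$.

*Step 2: entropy in direction $b$.* We claim that

$$\operatorname{EP}(b\cdot\xi\mid V)\ge\frac{b^\top\bar Db}{q\det\bar D}=\phi(b,c,m). \tag{10}$$

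The equality is direct substitution, and the inequality is trivial for $b=0$. Otherwise, let the rows of $M_0$ be a basis of $\{a:a^\top\bar Db=0\}$. Append the row $b^\top$ to obtain an invertible matrix $M$. Since $M\bar DM^\top$ is block diagonal,

$$(\det M)^2\det\bar D=(b^\top\bar Db)\det(M_0\bar DM_0^\top).$$

Subadditivity of entropy and maximum entropy give

$$h(\xi\mid V)+\log|\det M|\le h(b\cdot\xi\mid V)+\tfrac12\log\det(2\pi e\,M_0\bar DM_0^\top).$$

For $r=1$, the determinants involving $M_0$ are read as $1$. These two displays and Eq. 9 yield Eq. 10.

*Step 3: leakage.* Let $\varepsilon'$ be $\varepsilon$ plus independent $\mathcal N(0,\eta)$ noise, with $\eta>0$. Then $\eta\le\operatorname{EP}(\varepsilon'\mid V)\le\sigma^2-m+\eta$. By data processing, $I(T;T+\varepsilon'\mid V)\le\tau$. The variables $b\cdot\xi$, $W$ and $\varepsilon'$ are independent given $V$, so the entropy power inequality gives

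$$e^{2\tau}\ge\frac{\operatorname{EP}(T+\varepsilon'\mid V)}{\operatorname{EP}(\varepsilon'\mid V)}\ge1+\frac{\phi(b,c,m)+w}{\sigma^2-m+\eta}.$$

Clear the denominator and let $\eta\to0$ to obtain $w+\phi(b,c,m)+tm\le t\sigma^2$. By Step 1, this $m$ is admissible in the definition of $\Phi$. ∎

### A.5 Proof of Lemma 3

The hypothesis reads $w+\phi(b,c,m)\le t(\sigma^2-m)$, so $m\le\sigma^2$. The splitting of $N$ exists because $N$ is Gaussian and independent of $(Z,X)$.

Let $A=I+cc^\top/m$, so that $\det A\le q$. If $c=0$, then $m=0$, $O_1=0$ and we set $A=I$. Given $X$, the vector $\xi$ has identity covariance. Given $(X,O_1,O_2)$, its precision matrix is therefore $A+\mu bb^\top$. The measurements depend on $Z$ only through $\xi$, so

$$I(Z;O_1,O_2\mid X)=\tfrac12\log\big[\det A\,(1+\mu\,b^\top A^{-1}b)\big].$$

If $b\ne0$, choose $\mu\ge0$ so that the bracket equals $q$. If $b=0$, take $\mu=0$. In both cases the Sherman–Morrison formula gives

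$$\operatorname{Var}(b\cdot\xi\mid X,O_1,O_2)=\frac{b^\top A^{-1}b}{1+\mu\,b^\top A^{-1}b}=\frac{\det A\cdot b^\top A^{-1}b}{q}=\phi(b,c,m).$$

As $W$ is independent of $(\xi,X,O_1,O_2)$, the conditional variance of $T$ is $w+\phi(b,c,m)\le t(\sigma^2-m)$.

For the augmented version, $T=b^+\cdot\xi^+$. The same calculation gives conditional variance $\phi(b^+,c^+,m)\le t(\sigma^2-m)$. ∎

### A.6 Proof of Thm. 2

*Validity.* Suppose $U$ satisfies (A2)–(A4), and let $V=(X,U)$. The Gaussian variables $W$ and $S$ are uncorrelated, and they are jointly independent of $(U,\epsilon_x,\epsilon_y)$. So $W$ is independent of $(\xi,\epsilon_y,V)$. Since $I(Z;X)=I_0$, Eqs. 4–5 verify the three conditions of Lemma 2. Hence $F(\theta)\le t\sigma^2$.

*Sharpness.* Suppose $F(\theta)\le t\sigma^2$, and apply Lemma 3. Take $U_1$ from Eq. 6 and

$$U_2:=\sqrt\mu\,(\theta^{\rm IV}-\theta)\cdot\epsilon_x-N_3=\sqrt\mu\,(\theta^{\rm IV}-\theta)\cdot X-O_2.$$

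Then $U$ is a linear function of $(\epsilon_x,N_1,N_3)$, so (A2) holds. Moreover, $(X,U)$ is equivalent to $(X,O_1,O_2)$. Lemma 3 gives (A4), and with Eq. 7 it gives (A3) when $m<\sigma^2$. If $m=\sigma^2$, then $w=0$ and $b=0$, so $T=0$ and there is no leakage. ∎

### A.7 Proof of Corollaries 2.1 and 3.1

For $k=1$ we have $|b\wedge c|=0$. Completing the square gives

$$F(\theta)=w+\frac{b^2}q+\frac{tc^2}{q-1}=t\sigma^2\Lambda+\frac G{q\lambda}\big(\theta-\lambda\theta^{\rm IV}-(1-\lambda)\theta^{\rm BD}\big)^2.$$

This proves Corollary 2.1.

Next, $|b^+\wedge c^+|=\sqrt w\,|c|$. If $|c|\ge(q-1)\sqrt{w/(qt)}$, then $m^*=c^2/(q-1)$ and $F^+=F$. Otherwise $m^*=|c|\sqrt{w/(qt)}$ and

$$F^+=(b^2+w)/q+2|c|\sqrt{wt/q}.$$

Subtracting this from $F$ gives the square in Corollary 3.1. ∎

### A.8 Proof of Thm. 3

*Validity.* If $Z$ is Gaussian, so is $\xi^+$, and maximum entropy gives $I(Z;X)\ge I_0$. Apply Lemma 2 to $(\xi^+,b^+,c^+)$, with no separate $W$ term. Eqs. 4–5 verify its conditions with collider budget $\kappa+I(Z;X)-I_0$. This equals $\kappa$ when $P$ is Gaussian.

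*Sharpness.* If $w=0$, then $F^+=F$ and Thm. 2 applies. So let $w>0$ and $F^+(\theta)<t\sigma^2$. By continuity, the inequality persists at some positive $\tau'<\tau$ and $\kappa'<\kappa$. Apply the augmented Lemma 3 at these budgets. Here $m<\sigma^2$ because $b^+\ne0$. Take $U_1$ from Eq. 6.

Fix $L>0$ and $\eta\in(0,1)$. Given $(Z,U_1)$, the first treatment $X_1$ is Gaussian with constant variance. This variance is positive, because $U_1$ is either zero or a noisy linear function of $\epsilon_x$.

Let $f(\cdot\mid Z,U_1)$ be the conditional density of $\Psi:=[\omega X_1]_L$ relative to the uniform law. A wrapped normal density tends uniformly to $1$ as its variance grows. We may therefore choose $\omega$ so that $f\ge1-\eta$ everywhere.

Using fresh randomness, draw $J\in\{0,1\}$ with success probability $(1-\eta)/f(\Psi\mid Z,U_1)$. Set

$$U_2:=\begin{cases}[\Psi-O_2]_L&\text{if }J=1,\\ *&\text{if }J=0.\end{cases}$$

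Given $(Z,U_1,N_3)$, the variable $O_2$ is constant, the event $J=1$ has probability $1-\eta$, and $\Psi$ is uniform on that event. Thus $U_2$ is independent of $(Z,U_1)$. Since $Z\perp U_1$, we obtain $Z\perp U$. The construction does not use $N_2$, so (A2′) holds.

Given $X$, the confounder is equivalent to $(O_1,J,J[O_2]_L)$. Hence

$$I(Z;U\mid X)\le I(Z;O_1,O_2\mid X)+H(J)\le\kappa'+H(J).$$

Let $L\to\infty$ and $\eta\to0$. Then $H(J)\to0$. Also $J[O_2]_L\to O_2$ in mean square, by Eq. 8 and the bound $\mathbb E[O_2^2(1-J)]\le(\eta\,\mathbb EO_2^4)^{1/2}$.

Substitute $J[O_2]_L$ for $O_2$ in the linear predictor $\mathbb E[T\mid X,O_1,O_2]$. This shows that

$$\|T\|_V^2\le(e^{2\tau'}-1)(\sigma^2-m)+o(1).$$

By Eq. 7, the leakage is at most $\tau'+o(1)$. So (A3) and (A4) both hold for large $L$ and small $\eta$. ∎

### A.9 Proof of Thm. 4

A subscript $n$ marks quantities computed under $P_n$. The constants $I_0$, $G$ and $w>0$ refer to the limit. By (D2), $\theta^{\rm BD}$ and $\sigma^2$ do not depend on $n$. We first note that

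$$I(Z_n;X_n)\to I_0. \tag{11}$$

The upper bound follows from maximum entropy applied to $h(X_n)-h(\epsilon_x)$. The lower bound follows from semicontinuity applied to $(S_n,X_n)$.

*Step 1: if $F^+(\theta)<t\sigma^2$, then $\theta\in\Theta_n$ for all large $n$.*

Choose $\tau'$, $\kappa'$, $m$ and $\mu$ for the limiting model, as in Appx. A.8. Under $P_n$, introduce $N_1,N_2,N_3$ as in Lemma 3, which (D2) permits. Put $O_{1,n}=N_1-(\theta^{\rm BD}-\theta)\cdot S_n$, and take $U_1$ from Eq. 6.

Let $\beta_n$ be the first column of $B_n$. Apply Kronecker's theorem with $L=n$ and target vector $\sqrt\mu\,\gamma_n$. It gives $\omega_n\in\mathbb R$ and $g_n\in\mathbb R^{d_n}$ such that

$$\omega_n\beta_n-g_n\in n\mathbb Z^{d_n},\qquad \mathbb E(g_n\cdot Z_n-\sqrt\mu\,T_n)^2\le1/n.$$

Define

$$U_2:=[\omega_n\epsilon_{x,1}-N_3]_n,\qquad O_{2,n}:=g_n\cdot Z_n+N_3.$$

Then $U$ is a function of $(\epsilon_x,N_1,N_3)$, so (A2) holds. Write $z_0+\mathbb Z^{d_n}$ for the lattice containing $Z_n$, and $X_{n,1}$ for the first treatment. We have

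$$\omega_nX_{n,1}-U_2\equiv\omega_n\beta_n\cdot Z_n+N_3\equiv O_{2,n}+(\omega_n\beta_n-g_n)\cdot z_0\pmod n.$$

The last term is constant. So $V=(X_n,U)$ is equivalent to $(X_n,O_{1,n},[O_{2,n}]_n)$.

By (D3), $(T_n,X_n,O_{1,n},O_{2,n})$ converges in law and in second moments to the Gaussian vector $(T,X,O_1,O_2)$ of the augmented Lemma 3. If $c=0$, we omit $O_{1,n}$, $O_1$ and $N_1$, which all vanish. Data processing and maximum entropy give

$$I(Z_n;V)\le h(X_n,O_{1,n},O_{2,n})-h(\epsilon_x,N_1,N_3)\le I_0+\kappa'+o(1).$$

With Eqs. 4 and 11, this yields $I(Z_n;U\mid X_n)\le\kappa'+o(1)$.

Convergence in law and in second moments makes the variables $O_{2,n}^2$ uniformly integrable. By Eq. 8, $[O_{2,n}]_n-O_{2,n}\to0$ in mean square. Applying the limiting linear predictor of $T$ to $(X_n,O_{1,n},[O_{2,n}]_n)$ gives

$$\|T_n\|_V^2\le(e^{2\tau'}-1)(\sigma^2-m)+o(1).$$

By Eq. 7, the leakage is at most $\tau'+o(1)$. So both budgets hold for large $n$.

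*Step 2: any points $\theta_n\in\Theta_n$, taken along a subsequence, are bounded.*

Let $V=(X_n,U_n)$, where $U_n$ is a confounder admitting $\theta_n$. By (D3), $\xi_n^+$ converges in quadratic Wasserstein distance to the Gaussian vector $\xi^+$. Hence we can construct $\tilde\xi$ with the law of $\xi^+$, conditionally independent of all other variables given $Z_n$, such that

$$\mathbb E|\tilde\xi-\xi_n^+|^2\le\delta_n^2,\qquad 0<\delta_n\to0.$$

Then $(Z_n,\tilde\xi)\perp\epsilon_y\mid V$. By data processing and Eqs. 4 and 11,

$$I(\tilde\xi;V)\le I(Z_n;V)\le I_0+\kappa+o(1). \tag{12}$$

Since $\operatorname{Cov}\tilde\xi\succeq I$, maximum entropy gives $\|a\cdot\tilde\xi\|_V\ge|a|\,e^{-I(\tilde\xi;V)}$ for every $a$. Eq. 5 at $(a,s)=(c_n^+,1)$, together with conditional independence, gives $\|c_n^+\cdot\xi_n^+\|_V\le\sigma$. The seminorm $\|\cdot\|_V$ is dominated by the $L^2$ norm, so

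$$|c_n^+|\big(e^{-I_0-\kappa-o(1)}-\delta_n\big)\le\sigma.$$

Thus $c_n^+$ is bounded, and so is $\theta_n$.

*Step 3: every cluster point lies in $\Theta^+$.*

Suppose $\theta_n\to\theta$. Let $N'$ be an independent standard Gaussian, and put

$$\tilde\varepsilon=\epsilon_y+\sqrt{\delta_n}N',\qquad\tilde T=b_n^+\cdot\tilde\xi.$$

By Eq. 5 and the triangle inequality,

$$\begin{aligned}\|a\cdot\tilde\xi+s\tilde\varepsilon\|_V&\le\big(|a-sc_n^+|^2+s^2\sigma^2\big)^{1/2}+|a|\delta_n+|s|\sqrt{\delta_n}\\&\le\rho_n\big(|a-sc_n^+|^2+s^2\sigma^2\big)^{1/2}.\end{aligned} \tag{13}$$

Here $\rho_n\to1$ can be chosen independently of $(a,s)$, because $c_n^+$ is bounded and $\sigma>0$.

Next write $\tilde T+\tilde\varepsilon=A_1+A_2$, where

$$A_1=T_n+\epsilon_y,\qquad A_2=\tilde T-T_n+\sqrt{\delta_n}N'.$$

These are independent given $(V,T_n,\tilde T)$. Therefore

$$\begin{aligned}I(\tilde T;\tilde T+\tilde\varepsilon\mid V)&\le I(T_n,\tilde T;A_1\mid V)+I(T_n,\tilde T;A_2\mid V)\\&\le\tau+\tfrac12\log\big(1+|b_n^+|^2\delta_n\big).\end{aligned} \tag{14}$$

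The first term is bounded using $\epsilon_y\perp(T_n,\tilde T)\mid V$ and Eq. 4. The second is bounded by maximum entropy.

By Eqs. 12–14, Lemma 2 applies to $(\tilde\xi/\rho_n,\tilde\varepsilon/\rho_n)$, with vectors $(b_n^+,c_n^+)$, no $W$ term, and budgets $\tau+o(1)$ and $\kappa+o(1)$. Continuity of $\Phi$ gives $F^+(\theta)\le t\sigma^2$.

*Step 4: convergence of the sets.*

If $\Theta^+$ is empty, Steps 2–3 show that $\Theta_n$ is eventually empty. Otherwise they show that $\Theta_n$ eventually lies within any given distance of $\Theta^+$.

If $\min F^+<t\sigma^2$, convexity makes $\{F^+<t\sigma^2\}$ dense in the compact set $\Theta^+$. For every $\eta>0$, there is thus a finite $\eta$-net of $\Theta^+$ consisting of such points. By Step 1, this net lies in $\Theta_n$ for all large $n$. Hausdorff convergence follows. ∎
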